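# Low-Rank Predictive State Representations beyond Squared Loss: Tight Quasi-Polynomial Error Amplification

Claude

*Autonomous unpublished manuscript*

## Abstract

Kulesza et al. [2015] bounded the weighted squared loss of a spectrally learned predictive state representation (PSR) by the distance of the weighted system-dynamics matrix from low rank. We determine what becomes of such a guarantee in total variation and in the uniform norm. Suppose that, for every way of splitting sequences of length $n$ into a history and a test, the matrix of probabilities is within $\varepsilon$ of rank $k$. A known argument gives a PSR of rank $(n+1)k$ with error $k^{O(\log n)}\varepsilon$. We prove that this quasi-polynomial factor is necessary. In total variation, when $n$ is large and $k$ is sufficiently large in terms of $n$, we construct systems with $\mathrm{poly}(k)$ observations for which $\varepsilon=k^{-\Omega(\log n)}$, yet every PSR of rank up to $k^{1+c}$ has error at least $k^{-o(1)}$. In the uniform norm, over large alphabets and for $k$ at least a suitable polynomial in $n$, we match the leading constant $\frac12$ in the exponent to any desired accuracy, and the lower bound holds up to rank $2^{k^c}$.

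## 1 INTRODUCTION

Spectral algorithms for predictive state representations (PSRs) and hidden Markov models [Boots et al., 2010, Hsu et al., 2012] rest on an exact algebraic fact: a system has a small linear model precisely when its system-dynamics matrix has low rank. Real systems satisfy this condition only approximately, and Kulesza et al. [2014] showed that ignoring the difference can be costly.

Kulesza et al. [2015] gave a guarantee that needs no assumption on the system. With a suitable weighting and enough statistics, the squared loss of the learned model is at most the squared distance of the weighted matrix from low rank. Related bounds hold for weighted automata [Balle et al., 2019], matrix product states [Verstraete and Cirac, 2006], and tensor trains [Oseledets, 2011]. All of them measure error in a Euclidean norm. For a distribution spread over exponentially many sequences, however, even the zero function has small squared loss. One would prefer total variation, which controls the probability of every event, or a uniform bound, which controls every sequence.

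This raises a question that comes before any question about learning. How close to low rank must a system be, in one of these norms, to guarantee that a good small PSR exists?

The best known answer is quasi-polynomial. Guth Jarkovský et al. [2020] merge rank-$k$ approximations at the $n$ possible splits along a balanced tree, and lose a factor $k^{O(\log n)}$ in trace norm. Savostyanov [2014] obtained a factor of the same form for cross interpolation in the uniform norm, and observed much smaller errors on random instances. It is natural to suspect that the true loss is polynomial in $k$ and $n$. Separations between few-player and many-player communication [Woodruff and Yang, 2019] are similar in spirit, but do not address this question.

In this paper we show that the logarithm in the exponent is real. For large $k$, the worst-case factor is $k^{\Theta(\log n)}$ in total variation and $k^{(1/2+o(1))\log_2 n}$ in the uniform norm. The lower bounds concern the existence of models, so they apply to every learning algorithm, even one with exact statistics and unlimited computation.

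Section 2 fixes notation. Section 3 reviews the upper bound and describes the idea behind our constructions. Section 4 states the main results and treats total variation, and Section 5 treats the uniform norm.

## 2 BACKGROUND

A system emits observations from a finite set $\mathcal O$, and $\Pr(x)$ is the probability that its output begins with $x\in\mathcal O^*$. Fix a horizon $n\ge2$. For each *cut* $0\le j\le n$, let $P_j$ be the matrix with entries $\Pr(ht)$, indexed by tests $t\in\mathcal O^{n-j}$ and histories $h\in\mathcal O^j$. Any function on $\mathcal O^n$ can be arranged in this way, which defines its *rank at cut $j$*. We write $\|\cdot\|_p$ for entrywise norms and $\log$ for the base-two logarithm.

### 2.1 Predictive State Representations

A PSR $\mathcal B$ of rank $K$ consists of vectors $\boldsymbol b_*,\boldsymbol b_\infty\in\mathbb R^K$ and matrices $B_o\in\mathbb R^{K\times K}$. It predicts

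$$\Pr\nolimits_{\mathcal B}(o_1\cdots o_n)=\boldsymbol b_\infty^\top B_{o_n}\cdots B_{o_1}\boldsymbol b_*.$$

We do not require these numbers to be nonnegative or normalized, which only strengthens a lower bound.

A function on $\mathcal O^*$ has such a representation if and only if its Hankel matrix has rank at most $K$ [Carlyle and Paz, 1971, Fliess, 1974]. In particular, a function on $\mathcal O^n$ with rank at most $k$ at every cut, extended by zero to other lengths, is computed by a PSR of rank at most $(n+1)k$.

### 2.2 Standard Facts

Besides Hoeffding's inequality, we use four known results.

* **Projections** [Kadec and Snobar, 1971]. A subspace of dimension at most $k$ in a normed space is the range of a projection of norm at most $\sqrt k$.
* **Auerbach's lemma.** A finite-dimensional normed space has a basis of unit vectors $e_i$ whose coordinate functionals have norm one. Hence $\|A\|\le\sum_i\|Ae_i\|$ for every linear map $A$ on it.
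* **Hypercontractivity** [Bonami, 1970]. Let $g$ be a function on a Boolean cube with the uniform measure, and let $q\ge1$. The degree-$j$ Fourier coefficients of $g$ have Euclidean norm at most $q^{j/2}\|g\|_{L^{1+1/q}}$.
* **Sign rank** [Forster, 2002]. A real matrix with strict signs $(-1)^{\langle x,y\rangle}$, for $x,y\in\mathbb F_2^d$, has rank at least $2^{d/2}$.

## 3 LOW-RANK MODELS UNDER OTHER LOSSES

Define the distance from low rank and the loss of a model by

$$\varepsilon_p(k)=\max_j\min_{\operatorname{rank}X\le k}\|P_j-X\|_p,\qquad \mathcal L_p(\mathcal B)=\big\|(\Pr(x)-\Pr\nolimits_{\mathcal B}(x))_{x\in\mathcal O^n}\big\|_p .$$

Thus $\mathcal L_1$ is twice the total variation error. The *amplification* $\Lambda_p(n,k)$ is the least $\Lambda$ such that every system, over any finite alphabet, has a PSR of rank at most $(n+1)k$ with $\mathcal L_p(\mathcal B)\le\Lambda\,\varepsilon_p(k)$.

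If the weighting function is the indicator of length $n$, the weighted system-dynamics matrix is the direct sum of the $P_j$. The theorem of Kulesza et al. [2015] therefore gives

$$\Lambda_2(n,k)\le\sqrt{n+1}.$$

For other norms we have the following bound. The proof is that of Guth Jarkovský et al. [2020], with Kadec–Snobar projections in place of theirs.

**Proposition 1.** *For $p\in\{1,\infty\}$, we have $\Lambda_p(n,k)\le(2\sqrt k+1)^{\lceil\log n\rceil}$.*

*Proof.* Let $g$ and $g'$ be within $\Delta$ of $\Pr$. Suppose that $g$ has rank at most $k$ on an interval of cuts ending at $j$, and that $g'$ has rank at most $k$ on an interval beginning at $j+1$. Let $\Pi$ be a projection of $\ell_p(\mathcal O^j)$, of norm at most $\sqrt k$, onto the span of the functions $h\mapsto g(ht)$. Apply $\Pi$ to $g'$ in its first $j$ arguments.

At a cut of the second interval, $\Pi$ acts only on the history, so it cannot increase rank. At a cut of the first interval, every function $h\mapsto(\Pi g')(ht)$ is a linear combination of functions $h\mapsto g(ht')$. Thus $\Pi g'$ has rank at most $k$ on both intervals. Since $\Pi g=g$,

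$$\|\Pi g'-\Pr\|_p\le\|\Pi(g'-g)\|_p+\|g-\Pr\|_p\le(2\sqrt k+1)\Delta.$$

Merging the cuts $1,\dots,n-1$ along a balanced tree gives the claim. □

### 3.1 How Errors Can Hide

Both lower bounds use a complete binary tree of depth $L$, laid out in time so that each internal node $v$ comes after the subtree of its left child $v'$ and before the subtree of its right child $v''$. A *flank* of $v$ is the interval formed by $v$ and one of these two subtrees. The *opposite flanks* of a leaf are the $L$ flanks of its ancestors that do not contain it. They are pairwise disjoint.

Each leaf performs a computation that needs high rank. Each internal node combines the results of its children by a low-rank rule that ignores an error in one child, provided that the other flank is internally consistent. The rule is a version of the Newton iteration for inversion [Schulz, 1933].

Deleting one leaf then matters only if all $L$ opposite flanks are inconsistent. We penalize each inconsistency by a factor $k^{-\Omega(1)}$, so a single deletion costs $k^{-\Omega(L)}$. Approximating one cut requires deleting at most one leaf. A PSR has low rank at all cuts at once, and must do without all the leaves. A similar logarithm appears in the Nullstellensatz degree of the induction principle [Buss and Pitassi, 1998].

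## 4 ANALYSIS

Our first result concerns total variation.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. For every $n\ge2^{12}$ and every $k\ge k_0(n)$, there is a system with at most $k^C$ observations such that*

$$\varepsilon_1(k)\le k^{-c\log n},$$

*while every PSR $\mathcal B$ of rank at most $k^{1+c}$ has $\mathcal L_1(\mathcal B)\ge(\log k)^{-7n}$.*

In the uniform norm we obtain the leading constant, and exclude much larger models. Let $p_*=\max_{x\in\mathcal O^n}\Pr(x)$.

**Theorem 2.** *For every $\eta\in(0,1/2)$ there are $c>0$ and $n_0$ such that, for all $n\ge n_0$ and $k\ge n^{1/c}$, some system over a finite alphabet satisfies*

$$\varepsilon_\infty(k)\le k^{-(1/2-\eta)\log n}\,p_*,$$

*while every PSR $\mathcal B$ of rank at most $2^{k^c}$ has $\mathcal L_\infty(\mathcal B)\ge p_*/2$.*

Together with Proposition 1, these theorems determine the amplification.

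**Corollary 1.** *As $n\to\infty$, with $k$ sufficiently large in terms of $n$,*

$$\Lambda_1(n,k)=k^{\Theta(\log n)},\qquad\Lambda_\infty(n,k)=k^{(1/2+o(1))\log n}.$$

In particular, neither norm admits a guarantee of the form $C(n)\,k^{O(1)}\varepsilon_p(k)$ at rank $(n+1)k$, however quickly $C(n)$ grows. The error $p_*/2$ in Theorem 2 is already achieved by a constant predictor, so the excluded models are no better than a trivial one.

Theorem 1 also shows that the merging factor of Guth Jarkovský et al. [2020] is optimal in trace norm, up to the constant in the exponent. To see this, regard the distribution as a diagonal density operator. Taking the real diagonal of an approximating matrix product operator does not increase the error, and at most doubles the bond dimension. This concerns their merging step only, and not their stronger hypothesis on the entanglement of purification.

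The proof of Theorem 1 uses two lemmas. The first gives a signed function that penalizes odd parity, although its degree is below half the degree of parity. Interpolation on the middle layers of the cube is also the idea behind the non-rigidity theorem of Alman and Williams [2017].

**Lemma 1.** *Let $m$ be a sufficiently large multiple of $80$. There are functions $\tau,\omega:\mathbb F_2^m\to\mathbb R$ of Fourier degree at most $19m/40$, with $|\tau|\le\omega$, such that:*

1. *the mean of $|\tau|$ is $1$ on vectors of even weight, and at most $2^{-m/5}$ on vectors of odd weight;*
2. *the mean of $\omega$ on each of these two classes is at most $m^6$.*

*Proof.* Put $d=19m/40$, which is even, and $t=|u|-m/2$, which has the parity of $|u|$. Let

$$\tau_0(t)=\prod_{j\text{ odd},\ |j|<d}(t-j).$$

This polynomial has degree $d$, and $|\tau_0(0)|=d!\binom d{d/2}2^{-d}\ge d!/(d+1)$. The sum of $|\tau_0|$ over even vectors is therefore at least $2^md!/(m+1)^2$.

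An odd vector contributes only if $|t|>d$. There are at most $2\cdot2^{H(1/40)m}$ such vectors, where $H$ is binary entropy. On each of them,

$$|\tau_0(t)|\le m(m-2)\cdots(m-2d+2)=2^dd!\binom{m/2}{d}\le 2^{d+H(1/20)m/2}\,d!.$$

Since $H(1/40)+19/40+H(1/20)/2<0.79$, the odd sum is at most $2^{-m/5}$ times the even sum for large $m$.

Now write $\tau_0=\tau_1\tau_2$, assigning the roots alternately to the two factors, and set $\omega_0=(\tau_1^2+\tau_2^2)/2$. Then $\omega_0$ has degree $d$ and dominates $|\tau_0|$. Let $E(t)=\prod_j\max(|t-j|,1)$, which equals $|\tau_0(t)|$ for even $t$.

The products of two interlacing lists in $[1,m]$ differ by a factor of at most $m$. Applying this to the distances to the roots on each side of $t$ gives $\omega_0(t)\le m^2E(t)$ and, for odd $t$, $E(t)\le m^2E(t+1)$. Adjacent layers of the cube differ in size by a factor of at most $m$. Hence the total sum of $\omega_0$ is at most $m^2(1+m^3)$ times the even sum of $|\tau_0|$. Rescaling $\tau_0$ and $\omega_0$ by a common factor completes the proof. □

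The second lemma says that reading $j$ independent tables of length $N$ requires rank nearly $N^j$, after some inputs are discarded. We use tables because Walsh matrices can be approximated in $L^1$ with polynomially smaller rank [Malykhin, 2022].

Let $y\in\mathbb F_2^{J\times N}$ and $x\in[N]^J$ be independent and uniform, where $N\ge2$. For $I\subseteq[J]$, put

$$\psi_I(x,y)=\prod_{j\in I}(-1)^{y_{j,x_j}}.$$

**Lemma 2.** *Let $A(y):U\to U'$ and $B(x):U'\to U''$ be linear maps between normed spaces of dimension at most $K\le N^J$. Suppose that $\mathbb E\|A(y)u\|\le\|u\|$ and $\mathbb E\|B(x)u'\|\le\|u'\|$ for all $u,u'$. Let $N^{-J}\le\delta<1$ and $\mathcal Y=\{y:\|A(y)\|\le K/\delta\}$. Then $\mathcal Y$ has measure at least $1-\delta$. For each $I$, there is a set $\mathcal X$ of measure at least $1-\delta$ such that*

$$Z_u(x)=\big\|B(x)\,\mathbb E_y[\mathbf 1_{\mathcal Y}(y)\psi_I(x,y)A(y)]\,u\big\|$$

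*satisfies, for all $u\in U$,*

$$\mathbb E[\mathbf 1_{\mathcal X}Z_u]\le\frac{4(1+J\ln N)}{\delta^2}\,\zeta\,\|u\|,\qquad\text{where }\ \zeta=\big(8\sqrt{\log N}\big)^J\sqrt{K/N^{|I|}}.$$

*Proof.* Auerbach's lemma gives $\mathbb E\|A(y)\|\le K$ and $\mathbb E\|B(x)\|\le K$. The claim about $\mathcal Y$ follows from Markov's inequality.

Fix $u$ with $\|u\|\le1$. For each $x$, choose a functional $\phi_x$ of norm at most one that attains the norm in $Z_u(x)$, and set

$$g_x(y)=\mathbf 1_{\mathcal Y}(y)\,\phi_x(B(x)A(y)u).$$

Then $\mathbb E_x\|g_x\|_{L^1}\le1$ and $\mathbb E_x\|g_x\|_{L^\infty}\le K^2/\delta\le N^{3J}$. With $q=\log N$, Hölder's inequality gives

$$\mathbb E_x\|g_x\|_{L^{1+1/q}}\le N^{3J/(q+1)}\le8^J.$$

Let $a_x\in\mathbb R^{[N]^I}$ list the Fourier coefficients of $g_x$ at the characters $\psi_I(x',\cdot)$. By hypercontractivity, $\mathbb E\|a_x\|_2\le(8\sqrt q)^J$.

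All $g_x$ lie in the span of the coordinates of $y\mapsto\mathbf 1_{\mathcal Y}(y)A(y)u$. So all $a_x$ lie in one subspace of dimension at most $K$. Let $\Pi$ be the orthogonal projection onto it. Then

$$Z_u(x)=\langle a_x,e_{x_I}\rangle\le\|a_x\|_2\,\|\Pi e_{x_I}\|_2,\qquad\mathbb E\|\Pi e_{x_I}\|_2^2\le K/N^{|I|}.$$

By Cauchy–Schwarz,

$$\mathbb E\sqrt{Z_u}\le\sqrt\zeta\qquad\text{whenever }\|u\|\le1.\tag{1}$$

It remains to find one set $\mathcal X$ that serves all $u$. We use the argument of Nikishin [1970]. Put $\lambda=4\zeta/\delta^2$. Call a nonempty set $S$ of measure $\mu(S)$ *heavy* if some unit vector $u$ has $Z_u\ge\lambda/\mu(S)$ throughout $S$. Take a maximal disjoint family of heavy sets $S_i$, with witnesses $u_i$, and let $\mathcal X$ be the complement of their union.

The vector $u=\sum_i\pm\mu(S_i)u_i$, with random signs, has norm at most one. Since $Z_u(x)$ is a seminorm in $u$, each $x\notin\mathcal X$ has $Z_u(x)\ge\lambda$ with probability at least $1/2$. By (1), the complement of $\mathcal X$ has measure at most $2\sqrt{\zeta/\lambda}=\delta$.

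No subset of $\mathcal X$ is heavy. For a unit vector $u$, the $i$th largest value of $Z_u$ on $\mathcal X$ is therefore less than $\lambda N^J/i$. Summing over $i$ gives $\mathbb E[\mathbf 1_{\mathcal X}Z_u]\le\lambda(1+J\ln N)$. □

*Proof of Theorem 1.* We write $c_n,C_n$ for positive constants that depend only on $n$ and may change from line to line. Set

$$L=\lfloor(\log n)/3\rfloor-3\ge(\log n)/15,\qquad\ell=2^{L+1}-1,\qquad R=16\ell,$$

and let $m$ be a large multiple of $80R$.

**Step 1: hidden bits and checks.** A *register* is a vector $z\in\mathbb F_2^\ell$ indexed by the nodes of the tree. It is *consistent* if $z_v=z_{v'}+z_{v''}$ at every internal node.

We create one *block* of bits for each node, in the order of Section 3.1. A block consists of $\ell$ *chains* laid end to end, one for each register coordinate. A chain has $2R$ bits, which are intended to be copies of that coordinate. In total there are $V=32\ell^3$ bits, and $2V+1\le n$.

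A *check* $e$ is a set of bits together with a *size* $m_e$. It is satisfied when its bits sum to zero. There are two kinds.

* Every two adjacent bits of a chain form a check of size $m$.
* For consecutive blocks with intended registers $z$ and $\tilde z$, consider the vector that lists $z+\tilde z$ and all sums $z_v+z_{v'}+z_{v''}$. It has length at most $2\ell$. Fix $R$ linear forms such that at least $R/4$ of them are nonzero on every nonzero vector of this length. Random forms succeed with positive probability, since $2^{2\ell}e^{-R/8}<1$. The $j$th form gives a check of size $m/R$, in which coordinates of $z$ are represented by copy $R+j$ and coordinates of $\tilde z$ by copy $j$. Empty checks are discarded.

There are at most $n$ checks, and each bit lies in between one and three of them. Writing one consistent register into all blocks satisfies every check. Conversely:

> $(*)$ Consider a run of two or more consecutive blocks. If the violated checks inside the run have total size less than $m/4$, then all its blocks hold the same consistent register.

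Indeed, no chain check is violated, and each pair of consecutive blocks violates fewer than $R/4$ of its checks.

In the block of an internal node $v$, place the chains for $v'$ and $v''$ next to each other. Group the two bits where they meet into one *cell*. Every other bit is a cell by itself. The checks whose span meets any given cell have total size at most $4m$.

**Step 2: the recursion.** We identify each bit $i$ with a sign $s_i\in\{\pm1\}$. For an internal node $v$, let $\sigma'_v,\sigma''_v$ be the two signs in its two-bit cell. For a leaf $v$, let $\Phi_v$ be the sign of a fixed copy of coordinate $v$ in block $v$. For an internal node, put

$$\Phi_v=\sigma'_v\Phi_{v''}+\Phi_{v'}\sigma''_v-\Phi_{v'}\Phi_{v''}.\tag{2}$$

Let $\Phi$ be the polynomial at the root, and let $\Phi_{\max}\le C_n$ be its largest absolute value. Also fix one copy $s_*$ of the root coordinate.

If all blocks of a subtree hold the same consistent register $z$, induction gives $\Phi_v=(-1)^{z_v}$ at its top node $v$. In particular, $\Phi=s_*$ when all checks are satisfied. No monomial of $\Phi$ contains both $\sigma'_v$ and $\sigma''_v$.

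By (2), the coefficient of a given leaf in $\Phi$ is a product of $L$ factors, one for each ancestor $v$. Each factor is $\sigma''_v-\Phi_{v''}$ or $\sigma'_v-\Phi_{v'}$, and it vanishes if the corresponding opposite flank holds a single consistent register. By $(*)$:

> $(**)$ Replacing one leaf by $0$ changes $\Phi$ only on assignments whose violated checks have total size at least $Lm/4$.

**Step 3: penalizing violations.** Attach to bit $i$ the group $G_i$ of tuples $(r_{i,e})_{e\ni i}$, with $r_{i,e}\in\mathbb F_2^{m_e}$, in which all components have the same weight parity. This parity is the value of the bit. Let $u_e=\sum_{i\in e}r_{i,e}$. Take $\tau_e,\omega_e$ from Lemma 1 in dimension $m_e$, and define

$$f=\Phi\prod_e\tau_e(u_e),\qquad F=\prod_e\omega_e(u_e),\qquad\nu=s_*\prod_e\operatorname{sgn}(\tau_e(u_e))\,\mathbf 1[\,|u_e|\text{ even}\,].$$

Then $|f|\le\Phi_{\max}F$ and $|\nu|\le1$.

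Under the uniform measure on $\prod_iG_i$, the bits are uniform. Given the bits, the $u_e$ are independent and uniform on parity classes, and $u_e$ is even exactly when $e$ is satisfied. Lemma 1 gives

$$\mathbb E[\nu f]\ge2^{-V},\qquad\mathbb E|f|\le\Phi_{\max},\qquad c_n\le\mathbb EF\le m^{6n}.\tag{3}$$

If $\tilde f$ is obtained from $f$ by replacing one leaf by $0$, then $(**)$ gives

$$\mathbb E|f-\tilde f|\le C_n2^{-Lm/20}.\tag{4}$$

**Step 4: cheap and expensive characters.** Let $\xi\in G_i$ have an independent uniformly random standard basis vector in each component. For $\gamma_e\in\mathbb F_2^{m_e}$, put $\beta(\gamma_e)=1-2|\gamma_e|/m_e$. The character $\chi_i=s_i^{a}\prod_{e\ni i}(-1)^{\langle\gamma_e,r_{i,e}\rangle}$, where $a\in\{0,1\}$, has *bias*

$$\operatorname{bias}(\chi_i):=\mathbb E\chi_i(\xi)=(-1)^a\prod_{e\ni i}\beta(\gamma_e).\tag{5}$$

Every frequency of $\tau_e$ or $\omega_e$ has $\beta\ge1/20$. If only such frequencies occur and $a=0$, the bias is at least $\theta=20^{-3}$.

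Fix an integer $D$ with $(1+\theta)^D\ge4$, and put $\alpha=2^{-D}$. For a cell, let $G$ be the product of the groups of its bits, so that $|G|\le2^{6m}$. Define a random element of $G$ as follows. Choose a bit of the cell uniformly, and add $D$ independent terms, each equally likely to be $0$ or a fresh copy of $\xi$ for that bit. A character $\chi=\prod_i\chi_i$ of $G$ then has mean

$$Q(\chi)=\operatorname*{avg}_{i\text{ in the cell}}\left(\frac{1+\operatorname{bias}(\chi_i)}2\right)^D.$$

Call $\chi$ *cheap* if some $\chi_i$ has bias at least $\theta$, and *expensive* if every $\chi_i$ has bias at most $0$. Cheap characters have $Q\ge2\alpha$, and expensive ones have $Q\le\alpha$.

Let $J=\lceil256/\alpha^2\rceil m$. Draw $\xi_1,\dots,\xi_J$ from this distribution, and put $I(\chi)=\{j:\chi(\xi_j)=-1\}$. By Hoeffding's inequality and $2\cdot2^{6m}e^{-8m}<1$, we can fix a draw in which every $|I(\chi)|$ is within $\alpha J/8$ of its mean $J(1-Q(\chi))/2$. Then

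$$|I(\chi)|\le J\left(\tfrac12-\tfrac{7\alpha}8\right)\ \text{ if $\chi$ is cheap},\qquad|I(\chi)|\ge J\left(\tfrac12-\tfrac{5\alpha}8\right)\ \text{ if $\chi$ is expensive}.\tag{6}$$

**Step 5: the system.** Let $N$ be a large absolute constant, fixed in Step 7. Each cell occupies two time steps. It first emits $y\in\mathbb F_2^{J\times N}$, and then $(x,\rho)\in[N]^J\times G$. These observations determine the group element

$$r=\rho+\sum_{j=1}^Jy_{j,x_j}\xi_j,\qquad\text{so that}\qquad\chi(r)=\chi(\rho)\,\psi_{I(\chi)}(x,y).\tag{7}$$

Across the cut inside the cell, $\chi(r)$ has rank at most $N^{|I(\chi)|}$.

Let $\Omega$ be the set of observation strings of all the cells. From now on, $\mathbb E$ refers to the uniform measure on $\Omega$. The elements $r$ are uniform, independent of one another, and independent of all the $x$ and $y$. We may thus regard $f,F,\nu$ as functions on $\Omega$, and (3) and (4) still hold.

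The system emits $o\in\Omega$ followed by $b\in\{\pm1\}$ with probability

$$\frac{F(o)+b\,f(o)/\Phi_{\max}}{2\,|\Omega|\,\mathbb EF},$$

and emits blanks afterwards. These probabilities are nonnegative and sum to one.

Given $k$, choose the largest admissible $m$ with $N^{J(1/2-13\alpha/16)}\le k$. For $k\ge k_0(n)$, we have $m=\Theta(\log k)$ with absolute constants, $m\le\log k$, and

$$k^{1+\alpha/10}\le K:=N^{J(1/2-3\alpha/4)}.$$

The alphabet has size $k^{O(1)}$.

**Step 6: every cut is close to rank $k$.** Consider the cut inside a cell. If the cell holds the bit read by a leaf, replace that leaf by $0$. Expand $\Phi$ into monomials, and expand into characters every $\tau_e$ and $\omega_e$ whose check has a span meeting the cell.

This gives at most $C_n2^{4m}$ terms. Each is a function of the earlier cells, times a character of the present cell, times a function of the later cells and $b$. Every monomial omits at least one bit of the present cell, so the character is cheap. By (6), the rank is at most

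$$C_n2^{4m}N^{J(1/2-7\alpha/8)}\le k.$$

At all other cuts, the system itself has rank at most $C_n2^{4m}$. By (3) and (4),

$$\varepsilon_1(k)\le C_n2^{-Lm/20}\le k^{-c\log n}$$

for an absolute $c>0$ and $k\ge k_0(n)$.

**Step 7: no small PSR is accurate.** We first show that *every character in the Fourier expansion of $\nu$ is expensive in some cell.*

Such a character has the form $s_*\prod_e(-1)^{\langle\gamma_e,u_e\rangle}$. Let $\mathcal E$ be the set of checks with $\beta(\gamma_e)<0$. Define a set $\mathcal N$ of bits by the identity of monomials

$$\prod_{i\in\mathcal N}s_i=s_*\prod_{e\in\mathcal E}\prod_{i\in e}s_i.\tag{8}$$

By (5), every bit in $\mathcal N$ has bias at most $0$. If no cell is expensive, then $\mathcal N$ contains only bits from two-bit cells, and at most one from each.

In that case, walk from the root to a leaf, always moving to a child whose bit in the current node's two-bit cell is outside $\mathcal N$. The indicator of this path is a consistent register. Write it into every block. All checks are satisfied and $s_*=-1$, so the right side of (8) is $-1$. Every bit in $\mathcal N$ copies a coordinate off the path, so the left side is $+1$. This contradiction proves the claim.

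Now let $\mathcal B$ have rank at most $K$. Suppressing the trailing blanks, put

$$g(o)=\Phi_{\max}\,|\Omega|\,(\mathbb EF)\,\big(\Pr\nolimits_{\mathcal B}(o,+1)-\Pr\nolimits_{\mathcal B}(o,-1)\big).$$

Then

$$\mathbb E|g-f|\le\Phi_{\max}\,m^{6n}\,\mathcal L_1(\mathcal B).\tag{9}$$

The function $g$ is a product of matrices, one for each observation. At each cut, assign to a state vector the mean absolute value of the output it produces under uniformly random future observations. This is a seminorm. The matrices map its kernel into the kernel at the next cut, so we may pass to the quotient normed spaces. In these spaces every step satisfies $\mathbb E\|A(o)u\|=\|u\|$, and the initial state has norm $\mathbb E|g|$.

Consider one cell, with matrices $A(y)$ and $A'(x,\rho)$. For each expensive $\chi$, apply Lemma 2 with

$$B(x)=\mathbb E_\rho[\chi(\rho)A'(x,\rho)],\qquad I=I(\chi),\qquad\delta=2^{-J-1}.$$

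The set $\mathcal Y$ does not depend on $\chi$. Let $\mathcal X$ be the intersection of the sets given by the lemma. Since $|G|\le2^J$, both $\mathcal X$ and $\mathcal Y$ have measure at least $1/2$. Define

$$T(r)=\mathbb E\big[\mathbf 1_{\mathcal X}(x)\mathbf 1_{\mathcal Y}(y)\,A'(x,\rho)A(y)\ \big|\ r\big].$$

Then $\mathbb E\|T(r)u\|\le\|u\|$. By (6), (7) and Lemma 2, the operator norms of the expensive Fourier coefficients of $T$ sum to at most

$$2^J\cdot4^{J+2}(1+J\ln N)\big(8\sqrt{\log N}\big)^JN^{-\alpha J/16}.$$

We fix the absolute constant $N\ge4$ so large that this is at most $2^{-J}$. Deleting these coefficients gives a function $T^\circ$ with $\|T(r)-T^\circ(r)\|\le2^{-J}$ for every $r$.

Let $\mathcal M$ be the product of the indicators $\mathbf 1_{\mathcal X}\mathbf 1_{\mathcal Y}$ over all cells. The conditional expectation of $\mathcal Mg$ given all the group elements is the product of the maps $T$, applied to the initial state. Replacing each $T$ by $T^\circ$, one cell at a time, changes this function in mean absolute value by at most $((1+2^{-J})^V-1)\,\mathbb E|g|$. The resulting function has no expensive character in any cell, so it is orthogonal to $\nu$. Therefore, as $k\to\infty$,

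$$|\mathbb E[\nu\mathcal Mg]|\le o(1)\,\mathbb E|g|\le o(1)\big(\Phi_{\max}+\mathbb E|g-f|\big).$$

On the other hand, $\mathcal M$ is independent of the group elements, so $\mathbb E[\nu\mathcal Mf]\ge4^{-V}2^{-V}$. Since $|\nu\mathcal M|\le1$, it follows that $\mathbb E|g-f|\ge c_n$. By (9),

$$\mathcal L_1(\mathcal B)\ge c_nm^{-6n}\ge(\log k)^{-7n}$$

for $k\ge k_0(n)$. Taking $c\le\alpha/10$ completes the proof. □

## 5 THE UNIFORM NORM

In the uniform norm, equality of long strings can be tested approximately at low rank with small-bias sets [Naor and Naor, 1993]. This permits a simpler and more efficient construction.

*Proof of Theorem 2.* The construction has integer parameters $L,R,d,N$, which we choose at the end.

**Blocks and tests.** Put $B=2^{L+1}R$. There are blocks $0,\dots,B$. Each occupies two time steps and holds a pair $(x,y)\in\mathbb F_2^d\times\mathbb F_2^d$. The $i$th node of the tree, in the order of Section 3.1, is assigned block $iR$.

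Consecutive blocks are joined by a *link*, which is *broken* if their pairs differ. A *window* is a run of $R$ consecutive links. For a window $w$, let $\delta_w\in\mathbb F_2^{2dR}$ list the differences across its links. Define

$$T_w=\frac1N\sum_{j=1}^N(-1)^{\langle\gamma_j,\delta_w\rangle}.$$

Then $T_w=1$ when $\delta_w=0$. By Hoeffding's inequality and a union bound, we can fix $\gamma_1,\dots,\gamma_N$ so that $|T_w|\le\beta:=\sqrt{6dR/N}$ whenever $\delta_w\ne0$.

Let $W$ count the windows that contain a broken link. Let $V$ count the broken links between the first and last node blocks. Each of these links lies in exactly $R$ windows, so $W\ge V$.

**The recursion.** Let $A(x,y)$ be the matrix indexed by $0,\dots,d$ that has ones on the diagonal, entries $A_{i-1,i}=-(-1)^{x_iy_i}$, and zeros elsewhere. In the spectral norm,

$$\|A\|\le2,\qquad\|A^{-1}\|\le d+1,\qquad\text{and}\qquad(A^{-1})_{0,d}=(-1)^{\langle x,y\rangle}.$$

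Write $A_v$ for the matrix of the block of node $v$. Put $\Phi_v=A_v^{-1}$ at a leaf, and otherwise

$$\Phi_v=\Phi_{v'}+\Phi_{v''}-\Phi_{v'}A_v\Phi_{v''}.\tag{10}$$

If a flank of $v$ has no broken link, induction shows that the child in that flank has value $A_v^{-1}$. Then $\Phi_v=A_v^{-1}$, whatever the other child computes.

Let $\kappa=4(d+1)$, and let $V_v$ count the broken links in the span of the subtree of $v$. We claim that

$$\|\Phi_v\|\le\tfrac14\kappa^{\max(V_v,1)}.\tag{11}$$

This is clear at a leaf, and when a flank is unbroken. Otherwise the two flanks contain $a\ge1$ and $b\ge1$ broken links, and induction gives

$$\|\Phi_v\|\le\kappa^a/4+\kappa^b/4+\kappa^{a+b}/8\le\kappa^{a+b}/4.$$

Define

$$f=(\Phi_{\rm root})_{0,d}\prod_wT_w.$$

We will have $\kappa\beta\le1$. If $V=0$, the first factor is $\pm1$. Otherwise $|f|\le\kappa^V\beta^W$. In both cases $|f|\le1$.

The system emits all blocks uniformly at random, then a sign $b$ with probability $(1+bf)/2$, and then blanks. When all blocks equal $(x,y)$, we have $f=(-1)^{\langle x,y\rangle}$. Hence $p_*=2^{-2d(B+1)}$.

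**Every cut is close to low rank.** Fix a cut. If it lies inside the block of a leaf, replace that leaf by $0$.

By (10), the resulting change in $\Phi_{\rm root}$ is, up to sign, the product of the deleted matrix and $L$ further factors. Each factor is $I-A_v\Phi_{v''}$ or $I-\Phi_{v'}A_v$, and belongs to one opposite flank. It is zero if that flank is unbroken. If the flank has $a\ge1$ broken links, the factor has norm at most $\kappa^a$ by (11).

A nonzero change thus requires a broken link in each of the $L$ opposite flanks. Distinct opposite flanks are separated by at least $R$ links, so no window meets two of them, and $W\ge RL$. The change in $f$ is therefore at most

$$\kappa^{1+V}\beta^W\le\kappa(\kappa\beta)^{RL}.\tag{12}$$

To bound the rank, call the *width* of a matrix-valued function the least inner dimension of a factorization into a function of the history times a function of the test. A matrix that depends on only one side has width at most $d+1$. Each $A_v$ has width at most $3(d+1)$, because $(-1)^{x_iy_i}$ has rank two.

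If the cut lies between the two subtrees of $v$, then (10) shows that $\Phi_v$ has width at most $5(d+1)$. If it lies inside the left subtree, then $\Phi_v=\Phi_{v'}(I-A_v\Phi_{v''})+\Phi_{v''}$ has width at most $d+1$ more than $\Phi_{v'}$. The right subtree is symmetric, and a deleted leaf has width zero. So the root has width at most $(L+5)(d+1)$.

At most $R+1$ windows cross the cut, and each $T_w$ has rank at most $N$. The modified probability matrix thus has rank at most

$$1+(L+5)(d+1)N^{R+1}.\tag{13}$$

**No small PSR is accurate.** Suppose that a PSR of rank $K$ has $\mathcal L_\infty<p_*/2$. Give every block the same pair $(x,y)$. Let $g(x,y)$ be the prediction for the full sequence with $b=+1$, minus the prediction for the full sequence with $b=-1$. Then $g$ has strict sign $(-1)^{\langle x,y\rangle}$.

The function $g$ is a product of $2B+2$ matrices that depend alternately on $x$ and on $y$. Expanding over the intermediate state indices shows that $g$, as a matrix in $(x,y)$, has rank at most $K^{2B+1}$. By Forster's bound,

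$$K\ge2^{d/(4B+2)}.\tag{14}$$

**Parameters.** Take

$$R=\lceil4/\eta\rceil,\qquad c=\frac{\eta}{16R},\qquad d=\lceil3nk^c\rceil,\qquad N=\lfloor k^{1/(R+2)}\rfloor.$$

Let $L$ be the largest integer with $2B+3\le n$, so that $L=\log n-O_\eta(1)$. Then (14) gives $K>2^{k^c}$.

Since $n\le k^c$, we have $d\le4k^{2c}$. For $n\ge n_0$, the rank (13) is at most $k$, and

$$\kappa\le k,\qquad\kappa\beta\le k^{4c-1/(2R+4)}\le1.$$

Finally, $R/(2R+4)-4cR\ge1/2-\eta/2$. By (12),

$$\varepsilon_\infty(k)/p_*\le k^{1-(1/2-\eta/2)L}\le k^{-(1/2-\eta)\log n}$$

once $n_0$ is large enough. □

### 5.1 Binary Observations and Actions

The large alphabet is needed in our proof only for the sharp constant. The rank bound (13) remains valid if every $x$ and $y$ is spelled out bit by bit, because each $T_w$ is a sum of $N$ fully factored functions and each entry of $A$ involves at most two bits. The bounds (12) and (14) are also unchanged.

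Take $R=1$, $d=\lfloor n^{2/3}\rfloor$, $N=n^3$, and $L$ maximal with $B\le n^{1/3}/4$. For large $n$, this gives a binary system with $\varepsilon_\infty(n^7)\le n^{-\Omega(\log n)}p_*$ for which any error below $p_*/2$ requires rank $2^{\Omega(n^{1/3})}$.

In either version, the uniformly random symbols can be read as actions chosen by an agent. We then obtain a controlled system with $p_*=1$. No small PSR predicts its final outcome with error below $1/2$ under all action sequences.

## 6 CONCLUSION

Under squared loss, closeness to low rank yields a good PSR at a cost of at most $\sqrt{n+1}$ in error. We have shown that, for large $k$, the corresponding cost is $k^{\Theta(\log n)}$ in total variation and $k^{(1/2+o(1))\log n}$ in the uniform norm. A guarantee with polynomial loss at comparable rank in either norm must therefore use more about the system than its distance from low rank, or use a different class of models.

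The total variation result is less complete than the uniform one. It needs $k$ to be very large relative to $n$, it gives an error lower bound of $k^{-o(1)}$ instead of a constant, and it excludes ranks only up to $k^{1+c}$. We have not determined whether the same amplification holds without these restrictions, or what its leading constant is.

## References

Josh Alman and Ryan Williams. Probabilistic rank and matrix rigidity. In *Proceedings of STOC*, 2017.

Borja Balle, Prakash Panangaden, and Doina Precup. Singular value automata and approximate minimization. *Mathematical Structures in Computer Science*, 2019. arXiv:1711.05994.

Aline Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier*, 20(2), 1970.

Byron Boots, Sajid M. Siddiqi, and Geoffrey J. Gordon. Closing the learning-planning loop with predictive state representations. In *Proceedings of AAMAS*, 2010.

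Samuel R. Buss and Toniann Pitassi. Good degree bounds on Nullstellensatz refutations of the induction principle. *Journal of Computer and System Sciences*, 57(2), 1998.

Jack W. Carlyle and Azaria Paz. Realizations by stochastic finite automata. *Journal of Computer and System Sciences*, 5(1), 1971.

Michel Fliess. Matrices de Hankel. *Journal de Mathématiques Pures et Appliquées*, 53, 1974.

Jürgen Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65(4), 2002.

Jiří Guth Jarkovský, András Molnár, Norbert Schuch, and J. Ignacio Cirac. Efficient description of many-body systems with matrix product density operators. *PRX Quantum*, 1, 2020. arXiv:2003.12418.

Daniel Hsu, Sham M. Kakade, and Tong Zhang. A spectral algorithm for learning hidden Markov models. *Journal of Computer and System Sciences*, 78(5), 2012.

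M. I. Kadec and M. G. Snobar. Some functionals over a compact Minkowski space. *Mathematical Notes*, 10, 1971.

Alex Kulesza, Raj Rao Nadakuditi, and Satinder Singh. Low-rank spectral learning. In *Proceedings of AISTATS*, 2014.

Alex Kulesza, Nan Jiang, and Satinder Singh. Low-rank spectral learning with weighted loss functions. In *Proceedings of AISTATS*, 2015.

Yuri Malykhin. Matrix and tensor rigidity and $L_p$-approximation. *Journal of Complexity*, 72, 2022.

Joseph Naor and Moni Naor. Small-bias probability spaces: Efficient constructions and applications. *SIAM Journal on Computing*, 22(4), 1993.

E. M. Nikishin. Resonance theorems and superlinear operators. *Russian Mathematical Surveys*, 25(6), 1970.

Ivan V. Oseledets. Tensor-train decomposition. *SIAM Journal on Scientific Computing*, 33(5), 2011.

Dmitry V. Savostyanov. Quasioptimality of maximum-volume cross interpolation of tensors. *Linear Algebra and its Applications*, 458, 2014. arXiv:1305.1818.

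Günther Schulz. Iterative Berechnung der reziproken Matrix. *Zeitschrift für Angewandte Mathematik und Mechanik*, 13, 1933.

Frank Verstraete and J. Ignacio Cirac. Matrix product states represent ground states faithfully. *Physical Review B*, 73, 2006.

David P. Woodruff and Guang Yang. Separating $k$-player from $t$-player one-way communication, with applications to data streams. In *Proceedings of ICALP*, 2019. arXiv:1905.07135.
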